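# Primal-Dual Line Search without a Lipschitz Gradient: Barriers and a Sharp Hölder Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-Newton primal-dual algorithm with line search of Wang, Fadili and Ochs is analyzed for a smooth term with Lipschitz gradient. It is applied to Poisson deblurring, where the gradient is unbounded. We ask which singularities of the smooth term this line search tolerates.

Singularities on the boundary of the domain are harmless. For every essentially smooth term whose gradient is locally Lipschitz in the interior, the iterates converge and the ergodic rate is $O(1/N)$. For self-concordant terms, the rate is governed by the Hessian at the solution, apart from polynomially many iterations.

Interior singularities have a sharp threshold. For unconstrained problems with a norm regularizer, and backtracking factor above $1/2$, the algorithm converges when the gradient is Hölder continuous with exponent above $1/2$. For every exponent up to $1/2$ it can stall, from an open set of initial data. One additional term in the line search test restores convergence for all essentially smooth terms.

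## 1 Introduction

Many data terms in imaging and statistics are convex and differentiable but have no Lipschitz gradient. The Poisson likelihood, the entropy and the log-determinant become infinitely steep at the boundary of their domains. The fidelity $\|Ax-b\|_p^p$ with $1<p<2$ has infinite curvature in the interior. A line search uses no Lipschitz constant, so it can be run on all of these problems.

For forward–backward splitting, descent of the objective justifies this practice [3, 10]. Primal-dual methods have no descent property, and the dual variable may push the primal iterate towards a singularity. Moreover, the two step sizes are tied together. Backtracking caused by the primal variable therefore also slows down the dual variable.

The algorithm of Wang, Fadili and Ochs [13], a variable metric extension of the Malitsky–Pock method [7], meets this difficulty directly. Its theory assumes a globally Lipschitz gradient. Its main experiment takes the Kullback–Leibler divergence as the smooth term, whose Hessian the quasi-Newton metric is meant to model. This raises the question: *how much smoothness does this line search need?* We prove the following.

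1. The iterates never accumulate at the boundary of the domain. Local Lipschitz continuity in the interior thus gives convergence and the rate $O(1/N)$ (Theorem 4.4). We also remove the two extra hypotheses under which [7, 13] prove convergence of the whole sequence.
2. For self-concordant terms, all but polynomially many steps are as long as the Hessian at the solution suggests, although single steps can be exponentially short (Theorem 4.5).
3. For interior singularities, the critical Hölder exponent of the gradient is $1/2$. For $\ell_p$ fidelities this means $p=3/2$ (Theorems 5.1 and 5.2).
4. A relaxed test, with no additional proximal or gradient evaluation, needs no regularity beyond essential smoothness (Theorem 5.3).

### 1.1 Related Work

**Forward–backward line search.** Bello Cruz and Nghia [3] and Salzo [10] prove convergence without a Lipschitz gradient. Salzo also covers the Kullback–Leibler divergence, using a sublevel set that stays away from the boundary. No Hölder threshold appears in this setting.

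**Primal-dual methods.** Our basic energy estimate is that of [7, 13]. Latafat et al. [6] give an adaptive method for gradients that are locally Lipschitz on the whole space. Another adaptive method is tested on Poisson deconvolution in [15].

The closest work is by Atenas, Briceño-Arias, Guerrero and Roldán [1]. They design a different line search for non-Lipschitz problems, whose test has a dual term computed with a dual resolvent. Their Example 3.9 shows that without this term, summable steps can freeze the dual variable while the primal variable converges to the solution. Theorem 5.2(ii) uses this mechanism, and Theorem 5.3 adapts their idea of a dual term. Our main results instead show when the purely primal test of [7, 13] succeeds.

**Poisson and self-concordant problems.** The singularity can be avoided by Bregman steps [2], or by dualizing the data term in PDHG [4, 11]. Dualizing leaves no smooth term for a quasi-Newton metric to model. The proximal methods of [12] and the Frank–Wolfe methods of [5, 14] exploit self-concordance, but their subproblems contain the whole non-smooth term.

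## 2 Problem Setup: Saddle point problems with an essentially smooth term

Let $X,Y$ be Euclidean spaces, $K:X\to Y$ linear, and $f,g,h$ proper, lsc and convex. We study

$$\min_{x\in X}\max_{y\in Y}\ \langle Kx,y\rangle+g(x)+h(x)-f^*(y),\tag{1}$$

whose primal problem is $\min_x f(Kx)+g(x)+h(x)$.

Throughout, $h$ is *essentially smooth*. This means that it is differentiable on $U:=\operatorname{int}\operatorname{dom}h\neq\emptyset$ and has no subgradient outside $U$ [9, Theorem 26.1]. Its gradient is then continuous on $U$. The class contains every differentiable convex function on $X$, and $h$ may be finite on the boundary of $U$.

We assume that $U\cap\operatorname{dom}g\ne\emptyset$ and that (1) has a saddle point $(\hat x,\hat y)$. The sum rule gives $\hat x\in\operatorname{dom}\partial(g+h)\subset U$. As in [7, 13], progress is measured by $\mathcal G(x,y):=P(x)+D(y)$, where

$$\begin{aligned}P(x)&:=(g+h)(x)-(g+h)(\hat x)+\langle K^*\hat y,x-\hat x\rangle\ge0,\\ D(y)&:=f^*(y)-f^*(\hat y)-\langle K\hat x,y-\hat y\rangle\ge0.\end{aligned}\tag{2}$$

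We write $B_h(z,x):=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$ and $\|x\|_M^2:=\langle Mx,x\rangle$. The proximal mapping in this norm is $\operatorname{prox}^M$.

## 3 The Primal-Dual Algorithm with Line Search

**Algorithm 1.** Choose $x^1\in U\cap\operatorname{dom}g$, $y^0\in\operatorname{dom}f^*$, $\sigma_0,\beta>0$, $\theta_0\in[0,3]$, $\mu,\delta\in(0,1)$ and $\delta'\in[0,1)$. For $k=1,2,\dots$:

(i) Choose a symmetric positive definite $M_k$.

(ii) Set $y^k=\operatorname{prox}_{\sigma_{k-1}f^*}(y^{k-1}+\sigma_{k-1}Kx^k)$ and $v^k=(y^k-y^{k-1})/\sigma_{k-1}$.

(iii) Choose $\bar\sigma_k\in[\sigma_{k-1},\sqrt{1+\theta_{k-1}}\,\sigma_{k-1}]$. For $\sigma=\bar\sigma_k,\mu\bar\sigma_k,\mu^2\bar\sigma_k,\dots$ and $\tau=\beta\sigma$, compute

$$s=s^k(\sigma):=\operatorname{prox}^{M_k}_{\tau g}\Big(x^k-\tau M_k^{-1}\big(\nabla h(x^k)+K^*(y^k+\sigma v^k)\big)\Big)-x^k.\tag{3}$$

Accept the first $\sigma$ for which $x^k+s\in U$ and

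$$\tau\sigma\|Ks\|^2+2\tau B_h(x^k+s,x^k)\le\delta\|s\|_{M_k}^2+\delta'\tau\sigma\min\{1,\|v^k\|^2\}.\tag{4}$$

(iv) Call the accepted values $\sigma_k,\tau_k,s^k$. Set $x^{k+1}=x^k+s^k$, $\theta_k=\sigma_k/\sigma_{k-1}$ and $\bar y^k=y^k+\sigma_kv^k$.

For $\delta'=0$ this is the algorithm of [13] with constant $\beta$, with the convention that trial points outside $U$ are rejected. The choice $M_k=I$ gives the method of [7]. **Every theorem except Theorem 5.3 concerns $\delta'=0$.**

We speak of *maximal growth* if $\bar\sigma_k$ is always the right endpoint of its interval. In all cases $\sigma_k\le\bar\sigma_k\le2\sigma_{k-1}$.

## 4 Convergence Analysis for Boundary Singularities

We keep the condition that [13] imposes on the metrics.

**Assumption 1.** There are $0<\alpha\le C_M$ and summable $\eta_k\ge0$ such that $\alpha I\preceq M_k\preceq C_MI$ and $M_{k+1}\preceq(1+\eta_k)M_k$.

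It is in force from now on. Put $P_k:=P(x^k)$, $H_k:=B_h(\hat x,x^k)$, $S_N:=\sum_{k=1}^N\sigma_k$ and

$$\begin{aligned}\Phi_k&:=\tfrac1{2\beta}\|x^k-\hat x\|_{M_k}^2+\tfrac12\|y^k-\hat y\|^2+(1+\theta_{k-1})\sigma_{k-1}D(y^{k-1}),\\ \bar\Phi&:=\Phi_1\prod_k(1+\eta_k).\end{aligned}$$

The ergodic sequences are

$$\bar X^N:=\frac{\sum_{k=1}^N\sigma_kx^{k+1}}{S_N},\qquad \bar Y^N:=\frac{\sigma_1\theta_1y^0+\sum_{k=1}^N\sigma_k\bar y^k}{\sigma_1\theta_1+S_N}.$$

The next three lemmas hold for every $\delta'\in[0,1)$ and every run in which all line searches terminate.

**Lemma 4.1.** Define the sum of non-negative terms

$$\begin{aligned}\varepsilon_k:={}&\sigma_k(P_{k+1}+H_k)+\tfrac{1-\delta}{2\beta}\|s^k\|_{M_k}^2+\tfrac{1-\delta'}2\|\sigma_kv^k\|^2\\&+(1+\theta_{k-1}-\theta_k^2)\sigma_{k-1}D(y^{k-1}).\end{aligned}$$

Then $\Phi_{k+1}/(1+\eta_k)+\varepsilon_k\le\Phi_k$, and

$$\Phi_{N+1}+\sum_{k=1}^N\varepsilon_k\le\bar\Phi,\qquad \mathcal G(\bar X^N,\bar Y^N)\le\frac{\bar\Phi}{S_N}.\tag{5}$$

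The sequences $x^k,y^k,\bar y^k$ are bounded. The sequences $s^k$, $\sigma_kv^k$, $\sigma_kKs^k$ and $y^{k+1}-y^k$ tend to zero.

See Section B.1 for the proof. The following lemma replaces the missing descent property.

**Lemma 4.2.** Every cluster point of $(x^k)$ lies in $\operatorname{dom}\partial(g+h)$. In particular, the iterates stay in a compact subset of $U$.

**Lemma 4.3.** The sequence $(x^k,y^k)$ converges to a saddle point in each of these cases:

(i) some subsequence, along which $\sigma_k$ is bounded, converges to a saddle point;

(ii) $\sigma_k$ does not tend to zero.

These lemmas are proved in Sections B.2 and B.3.

**Theorem 4.4.** Let $\nabla h$ be locally Lipschitz on $U$. Then every line search terminates, $\inf_k\sigma_k>0$, and $(x^k,y^k)$ converges to a saddle point. Moreover, $\mathcal G(\bar X^N,\bar Y^N)=O(1/N)$.

See Section B.4 for the proof. Unlike [13, Theorem 4.2], this needs neither continuity of $f^*$ on its domain nor an upper bound on $\sigma_k$.

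To quantify the rate, let $h$ be *self-concordant*. That is, $\operatorname{dom}h=U$, $h\in C^3(U)$, and $|\nabla^3h(x)[d,d,d]|\le2\langle\nabla^2h(x)d,d\rangle^{3/2}$. Put $L_*:=\|\nabla^2h(\hat x)\|$, suppose that $L_*$ and $K$ do not both vanish, and define

$$\sigma_*:=\min\Big\{\frac{\alpha}{\beta L_*},\frac{\sqrt{\alpha/\beta}}{\|K\|}\Big\},\qquad\Lambda:=1+P(x^1)+\frac{\bar\Phi}{\sigma_*}.\tag{6}$$

Up to a constant, $\sigma_*$ is the step that would be guaranteed if $L_*$ were a global Lipschitz constant.

**Theorem 4.5.** Let $h$ be self-concordant and use maximal growth. There are $c_0,C_0>0$, depending only on $\mu$ and $\delta$, such that $\sigma_k\ge c_0\sigma_*$ for all but at most

$$N_0:=C_0\big(\Lambda^3+\log(1+\sigma_*/\sigma_0)\big)$$

indices $k$. Consequently, for $N>N_0$,

$$\mathcal G(\bar X^N,\bar Y^N)\le\frac{\bar\Phi}{c_0\sigma_*(N-N_0)}.$$

See Section B.5 for the proof.

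**Remark 1.** The usual argument, through a uniform lower bound on the steps, cannot give a polynomial constant. Take $h(x)=x-\log x$, $g=f^*=0$, $K=0$, $\beta=M_k=1$, $\hat y=y^0$ and $x^1\le1/2$. Then $\Lambda=\log(1/x^1)+O(1)$. With $q=s^1/x^1$, the test gives $q\le2\log(1+q)$, so $q<3$. Hence $\sigma_1\le6(x^1)^2=O(e^{-2\Lambda})$.

## 5 Interior Singularities and the Exponent 1/2

For compact $\mathcal K\subset U$ and small $t>0$, let

$$\omega_{\mathcal K}(t):=\sup\{\|\nabla h(x+d)-\nabla h(x)\|:x\in\mathcal K,\ \|d\|\le t\}.$$

The threshold has a simple heuristic explanation. Suppose that $x^k$ is nearly optimal for $y^k$ while the dual variable still moves. A step $\sigma$ changes the force on $x$ by order $\sigma$, and so moves $x$ by order $\sigma^2$. The test requires the resulting change $\omega(\sigma^2)$ of the gradient to be smaller than this force.

**Theorem 5.1.** Let $g=0$ and $f(z)=\sup_{y\in\mathcal C}\langle y,z-Kx_0\rangle$, where $\mathcal C$ is non-empty, closed and convex and $x_0\in X$. Suppose that $\omega_{\mathcal K}(t)=o(\sqrt t)$ as $t\to0$ for every compact $\mathcal K\subset U$. Use maximal growth and $\mu>1/2$. Then every line search terminates and $(x^k,y^k)$ converges to a saddle point.

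See Section B.6 for the proof. The theorem covers norm regularizers such as total variation, as well as linear equality constraints. None of the hypotheses on $\omega_{\mathcal K}$, $g$ and $\mu$ can be dropped.

**Theorem 5.2.** In each of the following cases, all line searches terminate and $x^k$ stays bounded away from the unique primal solution.

(i) Let $1<p\le3/2$, and fix $\alpha,C_M,\beta$. Take $X=Y=\mathbb R$, $K=1$, $g=0$ and

$$h(x)=\tfrac\lambda p|x|^p,\qquad f(z)=\lambda|z+1|,$$

with $\lambda$ sufficiently large. The solution is $-1$. On a non-empty open set of initial data $(x^1,y^0,\sigma_0)$, every run has $x^k>0$ for all $k$. This holds for all $\mu,\delta$, all choices of $\bar\sigma_k$ and all $M_k\in[\alpha,C_M]$.

(ii) Let $1<p<2$. On $\mathbb R^2$, take $h(x)=|x_1|^p/p$, $Kx=x_2$ and $f(z)=|z-1|$, and let $g$ be the indicator of $\{x_2\ge0\}$. With $M_k=I$ and maximal growth, failure occurs for every $\mu,\delta,\beta$ and suitable initial data.

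(iii) Let $\mu\approx0.445$ solve $(1-\mu)^2=\mu^2(2-\mu)$. There is a failing run that satisfies all other hypotheses of Theorem 5.1, with a $3/4$-Hölder gradient.

See Section B.7 for the proof. In (i), the case $p=3/2$ has a $1/2$-Hölder gradient. Thus $o(\sqrt t)$ cannot be replaced by $O(\sqrt t)$, and no metric within fixed spectral bounds prevents the failure. The last term of (4) does prevent it.

**Theorem 5.3.** Let $\delta'\in(0,1)$. For every problem in the setting of Section 2, every line search terminates and $(x^k,y^k)$ converges to a saddle point.

See Section B.8 for the proof.

## 6 Application to Image Deblurring

The main experiment of [13] minimizes $h(x)+\gamma\|\mathcal Dx\|_{2,1}$ over $x\ge0$, where $\mathcal D$ is the discrete gradient and

$$h(x)=\sum_i(Ax)_i-\sum_{i:\,b_i>0}b_i\log(Ax)_i.$$

For integer counts $b_i\ge0$, this function is self-concordant. Theorems 4.4 and 4.5 apply, with

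$$L_*=\Big\|\sum_{i:\,b_i>0}\frac{b_i}{(A\hat x)_i^2}A_i^\top A_i\Big\|,$$

where $A_i$ is the $i$th row of $A$. No background intensity or positive lower bound on the pixels is needed. Assumption 1 is still required, and the L-BFGS metrics in that experiment are not guaranteed to satisfy it.

For the unconstrained model $\frac1p\|Ax-b\|_p^p+\gamma\|\mathcal Dx\|_{2,1}$, Theorem 5.1 gives convergence for $p>3/2$. Theorem 5.3 covers every $p>1$.

## 7 Conclusion

The primal-dual line search of [7, 13] keeps its iterates away from boundary singularities and retains the rate $O(1/N)$. At interior singularities, its convergence guarantee for unconstrained norm-regularized problems ends exactly at the Hölder exponent $1/2$. We have not determined the best power of $\Lambda$ in Theorem 4.5, nor which factors $\mu\le1/2$ are admissible in Theorem 5.1.

## A Preliminaries

**Points without subgradients.** Let $\varphi$ be proper and convex, with $\varphi(\bar x)$ finite and $\partial\varphi(\bar x)=\emptyset$. By [9, Theorem 23.3],

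$$\varphi'(\bar x;z-\bar x)=-\infty\quad\text{for all }z\in\operatorname{ri}\operatorname{dom}\varphi.\tag{A.1}$$

**Trial steps.** Proximal mappings are non-expansive, and $\|x-\operatorname{prox}^M_{\tau\varphi}(x)\|_M/\tau$ is non-increasing in $\tau$. In (3), first increase $\tau$ with the linear term fixed, and then change the linear term. For $a\ge1$ this gives

$$\|s^k(a\sigma_k)\|_{M_k}\le a\|s^k\|_{M_k}+a^2\tau_k\|K\|\,\|\sigma_kv^k\|/\sqrt\alpha.\tag{A.2}$$

**Self-concordance.** Write $\|d\|_x^2:=\langle\nabla^2h(x)d,d\rangle$. We use three standard facts [8, Section 4.1]. They concern restrictions of $h$ to lines and do not need a non-singular Hessian.

- If $\|d\|_x\le\frac12$, then $x+d\in U$ and $B_h(x+d,x)\le\|d\|_x^2$.
- With $r=\|z-x\|_x$, we have $B_h(z,x)\ge r-\log(1+r)\ge\frac r2-\frac14$.
- If $\phi$ is a restriction of $h$ to a line and $\phi''(t)=\rho^2$, then $\phi''(t-u)\ge\rho^2/(1+\rho|u|)^2$ on its domain.

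**Lemma A.1.** Let $h$ be self-concordant, $x\in U$ and $H=B_h(\hat x,x)$. Then

$$\nabla^2h(x)\preceq(2+4H)^2\nabla^2h(\hat x),\qquad H\le P(x)+e^{2P(x)+2}.$$

*Proof.* Let $\|d\|_{\hat x}\le\frac12$ and $z_\pm=\hat x\pm d$. The first two facts and the triangle inequality give

$$\|d\|_x-\tfrac12\le B_h(z_+,x)+B_h(z_-,x)=2H+B_h(z_+,\hat x)+B_h(z_-,\hat x)\le2H+\tfrac12.$$

The first claim follows by scaling $d$.

Next let $\phi(t)=h(\hat x+t(x-\hat x))$ and $b:=B_h(x,\hat x)=\int_0^1(1-t)\phi''(t)\,dt$. Optimality of $\hat x$ gives $b\le P(x)$. For $t\in[0,1]$ and $\rho=\sqrt{\phi''(t)}$, the third fact gives

$$b\ge\int_0^t\frac{u\rho^2}{(1+\rho u)^2}\,du\ge\log(1+\rho t)-1.$$

Thus $t^2\phi''(t)\le e^{2b+2}$, and $H=\int_0^1\big(t(1-t)+t^2\big)\phi''(t)\,dt\le b+e^{2b+2}$. ∎

## B Proofs of the Results

We write $\xi^k:=K^*(\bar y^k-\hat y)$ and $p^k:=Kx^k-v^k$. The dual update gives $p^k\in\partial f^*(y^k)$. Every trial step $s=s^k(\sigma)$ satisfies

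$$-M_ks/\tau-\nabla h(x^k)-K^*(y^k+\sigma v^k)\in\partial g(x^k+s).\tag{B.1}$$

### B.1 Proof of Lemma 4.1

We follow [7, 13] and retain some terms that are discarded there. For $x\in\operatorname{dom}P$,

$$\langle\nabla h(x^k),x-x^{k+1}\rangle=h(x)-h(x^{k+1})-B_h(x,x^k)+B_h(x^{k+1},x^k).$$

Combining this identity with (B.1) and (4) yields

$$\begin{aligned}&2\tau_k\big[P_{k+1}-P(x)+B_h(x,x^k)+\langle\xi^k,x^{k+1}-x\rangle\big]\\&\quad\le\|x^k-x\|_{M_k}^2-\|x^{k+1}-x\|_{M_k}^2-(1-\delta)\|s^k\|_{M_k}^2\\&\qquad-\tau_k\sigma_k\|Ks^k\|^2+\delta'\tau_k\sigma_k\min\{1,\|v^k\|^2\}.\end{aligned}\tag{B.2}$$

The subgradient inequalities for $p^k$ and $p^{k+1}$ give

$$(1+\theta_k)f^*(y^k)-\theta_kf^*(y^{k-1})-f^*(\hat y)\le\langle p^k,\bar y^k-y^{k+1}\rangle+\langle p^{k+1},y^{k+1}-\hat y\rangle.$$

Multiply by $2\sigma_k$, insert the definitions of $p^k$ and $p^{k+1}$, and use

$$2\sigma_k\langle Ks^k,y^{k+1}-\bar y^k\rangle\le\sigma_k^2\|Ks^k\|^2+\|y^{k+1}-\bar y^k\|^2.$$

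The result is

$$\begin{aligned}&2\sigma_k\big[(1+\theta_k)D(y^k)-\theta_kD(y^{k-1})-\langle\xi^k,x^{k+1}-\hat x\rangle\big]\\&\quad\le\|y^k-\hat y\|^2-\|y^{k+1}-\hat y\|^2-\|\sigma_kv^k\|^2+\sigma_k^2\|Ks^k\|^2.\end{aligned}$$

Add (B.2) at $x=\hat x$, divided by $\beta$, and apply Assumption 1. This gives $\Phi_{k+1}/(1+\eta_k)+\varepsilon_k\le\Phi_k$. Dividing by $\prod_{j<k}(1+\eta_j)$ and summing gives the first part of (5).

The point $\bar Y^N$ is the weighted mean of $y^N$, with weight $(1+\theta_N)\sigma_N$, and of the $y^{k-1}$ for $2\le k\le N$, with weights $(1+\theta_{k-1}-\theta_k^2)\sigma_{k-1}$. The total weight is at least $S_N$. Jensen's inequality gives the second part of (5).

Boundedness and the limits $s^k\to0$, $\sigma_kv^k\to0$ follow from (5). Then (4) gives $\sigma_kKs^k\to0$. Finally, $\langle p^{k+1}-p^k,v^{k+1}\rangle\ge0$ implies $\|v^{k+1}\|\le\|v^k+Ks^k\|$. Hence $y^{k+1}-y^k=\sigma_kv^{k+1}\to0$. ∎

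### B.2 Proof of Lemma 4.2

Setting $x=x^k$ in (B.2) and using Young's inequality gives

$$P_{k+1}+\frac{\|s^k\|_{M_k}^2}{4\tau_k}\le P_k+\frac{\tau_k\|\xi^k\|^2}\alpha+\frac{\delta'\sigma_k}2\le P_k+C\sigma_k\tag{B.3}$$

for some constant $C$. As in Barbalat's lemma, we combine this growth bound with summability:

$$P_{k+1}^2-P_k^2\le2P_{k+1}(P_{k+1}-P_k)\le2C\sigma_kP_{k+1}.\tag{B.4}$$

The right side is summable by (5), so $P_k$ converges. Let $\bar x$ be a cluster point. Then $P(\bar x)\le\lim P_k<\infty$. We must show that $\partial P(\bar x)\neq\emptyset$.

If $\sum\sigma_k=\infty$, then (5) forces $\lim P_k=0$. Thus $\bar x$ minimizes $P$, and we are done.

Now let $T_k:=\sum_{j\ge k}\sigma_j<\infty$, and suppose that $\partial P(\bar x)=\emptyset$. Put

$$\lambda_k:=\|x^k-\bar x\|+T_k,\qquad u_k:=(x^k-\bar x)/\lambda_k.$$

Restrict $k$ to a subsequence on which $x^k\to\bar x$, $u_k\to u$ and $M_k\to M$. Let

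$$W:=\{t(z-\bar x):t>0,\ z\in\operatorname{ri}\operatorname{dom}P\}.$$

Since $x^k\in\operatorname{dom}P$, we have $u\in\operatorname{cl}W$.

Fix $w\in W$ and a large $k$, and take $x=\bar x+\lambda_kw$. By (A.1), $P(x)=P(\bar x)-R_k\lambda_k$ with $R_k\to\infty$. By (B.3) and lower semi-continuity, $P(\bar x)\le P_{j+1}+CT_k$ for every $j\ge k$. Therefore

$$P_{j+1}-P(x)\ge(R_k-C)\lambda_k.$$

In (B.2) at index $j$, use $\sigma_j\le\lambda_k$ and

$$2\tau_j|\langle\xi^j,x^{j+1}-x\rangle|\le\frac{\sigma_j}{2\lambda_k}\|x^{j+1}-x\|_{M_j}^2+\frac{2\beta\|\xi^j\|^2}\alpha\tau_j\lambda_k.$$

With $e_j:=\|x^j-x\|_{M_j}^2$, we obtain, once $R_k$ is large enough,

$$\frac{1-\sigma_j/(2\lambda_k)}{1+\eta_j}\,e_{j+1}\le e_j-R_k\lambda_k\tau_j\qquad(j\ge k).$$

Let $\pi_k$ be the product over $j\ge k$ of the factors on the left. Then

$$1\ge\pi_k\ge\Big(1-\frac{T_k}{2\lambda_k}\Big)\exp\Big(-\sum_{j\ge k}\eta_j\Big).$$

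Telescope, let $j\to\infty$ along the subsequence, and divide by $\lambda_k^2$. This gives

$$\pi_k\big(\|w\|_M^2+\beta R_kT_k/\lambda_k\big)\le\|u_k-w\|_{M_k}^2.$$

The right side is bounded and $\liminf\pi_k\ge\frac12$. Hence $T_k/\lambda_k\to0$, which implies $\pi_k\to1$ and $\|u\|=1$. In the limit, $\|w\|_M\le\|u-w\|_M$ for all $w\in W$. Letting $w\to u$ gives $u=0$, a contradiction. ∎

### B.3 Proof of Lemma 4.3

It suffices to find a subsequence that converges to a saddle point $(\hat x,\hat y)$ and satisfies $\sigma_kD(y^k)\to0$, where $D$ refers to that saddle point. Indeed, Lemma 4.1 then gives $\Phi_{k+1}\to0$ along the subsequence, and $\Phi_j\le\Phi_{k+1}\prod_i(1+\eta_i)$ for all $j>k$.

Since $p^k\in\partial f^*(y^k)$,

$$\sigma_kD(y^k)\le\langle\sigma_kK(x^k-\hat x)-\sigma_kv^k,\,y^k-\hat y\rangle.\tag{B.5}$$

This proves (i).

For (ii), consider any subsequence on which $\sigma_k$ is bounded away from zero. On it, $v^k\to0$ and $s^k/\tau_k\to0$. Its cluster points are saddle points, by (B.1), Lemma 4.2 and closedness of $\partial g$ and $\partial f^*$.

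Suppose that $\sigma_k$ tends neither to $0$ nor to $\infty$. Since $\sigma_k\le2\sigma_{k-1}$, it visits some compact subinterval of $(0,\infty)$ infinitely often, and (i) applies.

If $\sigma_k\to\infty$, there are two cases.

- Suppose that $\theta_{k+1}^2\le0.9(1+\theta_k)$ for infinitely many $k$. Choose a cluster point along these indices. For them, $\sigma_kD(y^k)\le10\varepsilon_{k+1}\to0$.
- Otherwise $\theta_k>0.94$ eventually, and then $\theta_k>1.3$ eventually. For any cluster point,
$$\sigma_k\|K(x^k-\hat x)\|\le\sum_{j\ge k}1.3^{k-j}\sigma_j\|Ks^j\|\to0,$$
and (B.5) applies. ∎

### B.4 Proof of Theorem 4.4

We first record an estimate that is also used in Sections B.6 and B.8. A *vanishing sequence* of rejected trials is one of the following:

(a) the trials of a non-terminating line search, with $k$ fixed;

(b) in an infinite run, rejected trials $\sigma=\sigma_k/\mu$ or $\sigma=\sigma_k/\mu^2$, along indices with $\sigma_k\to0$.

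In both cases $\sigma\to0$ and $s=s^k(\sigma)\to0$. In case (a), this holds because $x^k\in\operatorname{dom}g$. In case (b), it follows from (A.2) and Lemma 4.1.

The points $x^k$ lie in a compact set $\mathcal K\subset U$, by Lemma 4.2 in case (b). Eventually, therefore, $x^k+s\in U$, $B_h(x^k+s,x^k)\le\|s\|\omega_{\mathcal K}(\|s\|)$ and $\tau\sigma\|K\|^2\le\delta\alpha/2$. Rejection then implies

$$\tfrac{\delta\alpha}2\|s\|^2+\delta'\tau\sigma\min\{1,\|v^k\|^2\}<2\tau\|s\|\,\omega_{\mathcal K}(\|s\|).\tag{B.6}$$

If $\nabla h$ is locally Lipschitz, then $\omega_{\mathcal K}(t)\le Lt$ for some $L$ and all small $t$. Now (B.6) gives $4L\tau>\delta\alpha$, so no vanishing sequence exists. Thus every line search terminates. Steps decrease only through rejection, so $\inf_k\sigma_k>0$. Lemma 4.3(ii) and (5) finish the proof. ∎

### B.5 Proof of Theorem 4.5

The run is well defined by Theorem 4.4. All implied constants depend only on $\mu$ and $\delta$. Put

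$$t_k:=\sigma_k/\sigma_*,\qquad E_k:=\|s^k\|_{M_k}^2/\tau_k,\qquad V_k:=\|\sigma_kv^k\|^2/\sigma_*.$$

**Step 1: Global estimates.** By (5),

$$\sum t_k\big(P_{k+1}+H_k+\tfrac{1-\delta}2E_k\big)+\tfrac12\sum V_k\le\Lambda.\tag{B.7}$$

Also $\|x^k-\hat x\|_{M_k}^2\le2\beta\bar\Phi$ and $\|\xi^k\|^2\le8\|K\|^2\bar\Phi$. Insert these bounds and (6) into (B.3), and into (B.2) at $x=\hat x$. This gives

$$P_{k+1}+E_k/4\le P_k+8\Lambda t_k,\qquad H_k\le\sqrt{2\Lambda E_k/t_k}+4\Lambda.\tag{B.8}$$

As in (B.4), the increases of $P_k^2$ sum to at most $16\Lambda^2$. Hence

$$P_k\le5\Lambda,\qquad\sum(P_k^2-P_{k+1}^2)_+\le17\Lambda^2.\tag{B.9}$$

**Step 2: Rejections.** Suppose that $t_k\le1$ and that the trial $\sigma_k/\mu$, with step $s$, was rejected. Put $\rho=2+4H_k$. Lemma A.1 and (A.2) give

$$\|s\|_{x^k}^2\le\frac{\rho^2\|s\|_{M_k}^2}{\beta\sigma_*}\le2\mu^{-4}\rho^2t_k(E_k+V_k).$$

One possibility is $\|s\|_{x^k}>\frac12$. Otherwise the trial point lies in $U$, and the left side of (4) is at most $(t_k^2/\mu^2+2\rho^2t_k/\mu)\|s\|_{M_k}^2$. The bracket must then exceed $\delta$. Both cases give, for a constant $c_1>0$,

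$$t_k(1+H_k)^2(1+E_k+V_k)\ge c_1.\tag{B.10}$$

**Step 3: Charging short steps.** Let $c_0\le\min\{1,c_1/8\}$, to be reduced once more below. Call $k$ *bad* if iteration $k$ has a rejection and $t_k<c_0$.

In a stretch of iterations without rejection, the first has $\theta\ge1$ and all later ones have $\theta\ge\sqrt2$. Every index with $t_k<c_0$ is therefore bad, or belongs to such a stretch following a bad index or the start. The start accounts for $O(1+\log(1+\sigma_*/\sigma_0))$ indices. A bad index $k$ accounts for at most $n_k:=2+2\log_2(1/t_k)$ indices.

It remains to show that $\sum_{k\text{ bad}}n_k=O(\Lambda^3)$. Lemma A.1 gives $\log(1+H_k)=O(1+P_k)$. For bad $k$, (B.7)–(B.9) give $E_k+V_k=O(\Lambda)$, so $n_k=O(\Lambda)$ by (B.10). We divide the bad indices into three classes.

*Class 1: $V_k\ge1$.* By (B.7), there are at most $2\Lambda$ such indices.

*Class 2: $V_k<1$ and $E_k\le64\Lambda t_k$.* Here $H_k\le16\Lambda$ by (B.8). So (B.10) gives

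$$c_1\le2t_k(1+H_k^2)(2+E_k)\le4c_0+2t_kE_k+64\Lambda t_kH_k+128\Lambda(t_kH_k)^2.$$

Thus $t_k(E_k+H_k)=\Omega(1/\Lambda)$. By (B.7), there are $O(\Lambda^2)$ such indices. Classes 1 and 2 together contribute $O(\Lambda^3)$.

*Class 3: $V_k<1$ and $E_k>64\Lambda t_k$.* Now (B.8) gives

$$P_{k+1}\le P_k-E_k/8,\qquad t_k(1+H_k)^2\le12\Lambda E_k.$$

The second inequality and (B.10) imply $E_k=\Omega(1/\Lambda)$. The first implies $E_k\le8P_k$. Hence (B.10) yields $\log(1/t_k)\le C_1(1+P_k)$, with $C_1$ independent of $c_0$. Choose $c_0\le e^{-2C_1}$. Then $P_k\ge1$, and

$$n_k=O(P_k)=O(\Lambda P_kE_k)=O(\Lambda)\,(P_k^2-P_{k+1}^2).$$

By (B.9), this class also contributes $O(\Lambda^3)$. The rate follows from (5). ∎

### B.6 Proof of Theorem 5.1

Translate $X$ so that $x_0=0$. Then $f^*$ is the indicator of $\mathcal C$, and $p^k$ is normal to $\mathcal C$ at $y^k$. Put $r^k:=\nabla h(x^k)+K^*y^k$ and $w^k:=K^*v^k$, so that

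$$s^k(\sigma)=-\tau M_k^{-1}(r^k+\sigma w^k).$$

Along a vanishing sequence, (B.6) and $\omega_{\mathcal K}(t)=o(\sqrt t)$ give $\|s\|=o(\sigma^2)$. Equivalently,

$$r^k+\sigma w^k=o(\sigma).\tag{B.11}$$

In case (a), this forces $r^k=w^k=0$. Then $s=0$, which is accepted. So every line search terminates.

By Lemma 4.3(ii), we may assume that $\sigma_k\to0$. The set $\mathcal R$ of iterations with a rejection is then infinite.

**Step 1: An almost monotone quantity.** Let $a_k:=\langle Kx^k,v^k\rangle=\langle x^k,w^k\rangle$. Normality gives $\langle p^k,v^k\rangle\ge0\ge\langle p^k,v^{k+1}\rangle$. The first inequality says that $\|v^k\|^2\le a_k$, so $v^k$ and $a_k$ are bounded. The second gives

$$a_{k+1}\le\langle v^k+Ks^k,v^{k+1}\rangle\le\tfrac12(a_k+a_{k+1})+o(1).$$

Hence

$$0\le a_{k+1}\le a_k+o(1).\tag{B.12}$$

By (B.11), $r^k\to0$ along $\mathcal R$. If $a_k\to0$ along a subsequence of $\mathcal R$, then its cluster points are saddle points, and Lemma 4.3(i) finishes the proof.

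Assume instead that $a_k\ge\underline a>0$ for all large $k\in\mathcal R$. We derive a contradiction. The vectors $w^k$ are now bounded away from zero for large $k\in\mathcal R$. So (B.11) cannot hold for both $\sigma_k/\mu$ and $\sigma_k/\mu^2$ along a subsequence. Each large $k\in\mathcal R$ thus has exactly one rejection, and

$$\sigma_k=\mu\bar\sigma_k,\qquad r^k=-\bar\sigma_kw^k+o(\sigma_k).\tag{B.13}$$

**Step 2: Nearby rejections decrease $a_k$.** Fix an integer $m$. Let $k<l\le k+m$ be consecutive elements of $\mathcal R$, with $k\to\infty$. Induction over $j=k,\dots,l-1$ gives

$$r^j=O(\sigma_k),\qquad s^j=O(\sigma_k^2),\qquad r^{j+1}=r^j+\sigma_jw^{j+1}+o(\sigma_k).$$

The last relation uses $\omega_{\mathcal K}(t)=o(\sqrt t)$ again. With (B.13) at $k$ and at $l$, we obtain

$$\bar\sigma_kw^k=\sum_{j=k}^{l-1}\sigma_jw^{j+1}+\bar\sigma_lw^l+o(\sigma_k).$$

Take the inner product with $x^k$, noting that $x^j-x^k\to0$ for $k\le j\le l$. By (B.12) and $\bar\sigma_l\ge\sigma_k$,

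$$\bar\sigma_ka_k\ge\sigma_ka_{k+1}+\bar\sigma_la_l-o(\sigma_k)\ge2\sigma_ka_l-o(\sigma_k).$$

Since $\mu>1/2$, we can fix $\zeta\in(1/(2\mu),1)$. Then $a_l\le\zeta a_k$ for large $k$.

**Step 3: The steps recover.** Split $\mathcal R$ into clusters by cutting at every gap larger than $m$. By Step 2, each late cluster has at most $J$ elements. The number $J$ depends on $\zeta$ and $\sup_ka_k/\underline a$, but not on $m$.

A late cluster multiplies the step size by at least $\mu^J$. The following gap multiplies it by at least $2^{(m-1)/2}$. Choose $m$ such that $\mu^J2^{(m-1)/2}\ge1$. The step sizes just before successive clusters are then eventually non-decreasing. This contradicts $\sigma_k\to0$. ∎

### B.7 Proof of Theorem 5.2

**(i)** Put $\nu=p-1$, $Q=6C_M/(\alpha\nu)$ and $\epsilon=1/(20Q)$. Take $\lambda$ so large that

$$\kappa:=\frac{C_M}{\beta\lambda^2}\le\frac{\epsilon}{2Q}.$$

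The dual update projects $y^{k-1}+\sigma_{k-1}(1+x^k)$ onto $[-\lambda,\lambda]$. For $x^k>0$, define

$$z_k:=h'(x^k)=\lambda(x^k)^\nu,\qquad\ell_k:=1+\frac{y^k}{z_k},\qquad\hat q_k:=\frac{\beta\sigma_{k-1}z_k}{\alpha x^k}.$$

We show that the following conditions persist:

- $0<x^k\le1$, $y^k\ge-\lambda/2$, $v^k=1+x^k$ and $|\ell_k|\le\epsilon$;
- either $\hat q_k\le Q/4$, or $\hat q_k\le Q/2$ and $\ell_k=0$.

They hold for $k=1$ if $0<z_1<\lambda/4$, $y^0$ is close to $-z_1$ and $\sigma_0$ is small. These requirements are met on a non-empty open set.

Assume the conditions at index $k$. The line search terminates, since $h$ is smooth near $x^k$. Put $q:=\tau_kz_k/(M_kx^k)$, so that $q\le2\hat q_k\le Q$. Because $\nu\le1/2$,

$$\frac{\sigma_k}{z_k}=\frac{qM_k(x^k)^{1-2\nu}}{\beta\lambda^2}\le q\kappa.$$

With $e:=1+\bar y^k/z_k$, we have

$$x^{k+1}=x^k(1-qe),\qquad|e|\le\epsilon+2q\kappa\le2\epsilon,\qquad|qe|\le0.1.$$

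The next dual point before projection is $\tilde y:=\bar y^k+\sigma_ks^k$, and $\tilde y>y^k$.

Suppose first that $e=0$. Then $\ell_k<0$, so $\hat q_k\le Q/4$. We get $x^{k+1}=x^k$, $y^{k+1}=\tilde y=-z_k$, $\ell_{k+1}=0$ and $\hat q_{k+1}\le Q/2$. The conditions persist.

Now let $e\ne0$. Between $x^k$ and $x^{k+1}$, the ratio of $h''$ to $h''(x^k)=\nu z_k/x^k$ lies in $[0.9,1.12]$. The test (4) therefore gives $0.9\,\nu q\le1$. Consequently,

$$\hat q_{k+1}\le1.12\,qC_M/\alpha\le Q/4.$$

By the mean value theorem, $z_{k+1}=z_k(1-ae)$ with $0.9\,\nu q\le a\le1.25$. Using $|1-a|\le1-a/2$ and $\kappa\le\nu\epsilon/12$, we find

$$\frac{|z_{k+1}+\tilde y|}{z_k}=\Big|(1-a)e+\frac{\sigma_ks^k}{z_k}\Big|\le\Big(1-\frac a2\Big)\epsilon+3q\kappa\le\epsilon(1-2a\epsilon)\le\epsilon\frac{z_{k+1}}{z_k}.$$

Thus $-\lambda/2\le\tilde y<0$, the projection is inactive, and $|\ell_{k+1}|\le\epsilon$. Finally, $z_{k+1}\le|\tilde y|/(1-\epsilon)\le\lambda$ gives $x^{k+1}\le1$. This completes the induction.

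**(ii)** The solution is $(0,1)$. Start from $x^1=(u_1,0)$ and $y^0=1$, where

$$\sigma_0+\frac{2|u_1|^{2-p}}{\beta(2-p)}\le\frac13.$$

The first coordinate $u_k$ of $x^k$ obeys $u_{k+1}=u_k(1-q_k)$ with $q_k=\tau_k|u_k|^{p-2}$. For fixed $\sigma_0$ and $\theta_0$, only countably many step sizes are possible, and each update map is finite-to-one. Choosing $u_1$ outside a countable set therefore ensures $u_k\ne0$ for all $k$. In particular, all line searches terminate.

Suppose that the second coordinate has vanished up to index $k$ and that $\sum_{j=0}^{k-1}\sigma_j\le1/3$. Then $y^k\ge2/3$ and $\bar y^k=y^k-\sigma_k\ge0$. So the second coordinate vanishes at index $k+1$ as well.

The test now gives $|1-q_k|^p\le1-pq_k/2$. By Bernoulli's inequality,

$$|u_{k+1}|^{2-p}\le|u_k|^{2-p}-(2-p)\tau_k/2.$$

Summing gives $\sum_{j=0}^k\sigma_j\le1/3$. By induction, the second coordinate always vanishes.

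**(iii)** Take $X=Y=\mathbb R$ and $K=\beta=M_k=1$, and let $f$ be the indicator of $\{-1\}$. Then $v^k=1+x^k$. Put $\theta=\theta_0=1-\mu$ and $\sigma_k=\theta^k\sigma_0$. By the choice of $\mu$, maximal growth gives $\bar\sigma_k=\sigma_k/\mu$.

We prescribe the run and construct $h$ to match. For large $d$ and $d\sigma_0^2\le1$, set

$$x^k=-\frac{\theta\sigma_k^2}{\mu(1-\theta^2)}-\frac{d\sigma_k^4}{1-\theta^4},\qquad y^k=-\sum_{j\ge k}\sigma_j(1+x^{j+1})=-\frac{\sigma_k}\mu+O(\sigma_k^3).$$

The implied constants are absolute. The dual update holds by construction, and $s^k=\theta\sigma_k^2/\mu+d\sigma_k^4$. The primal update holds if $h'(x^k)$ equals

$$\gamma_k:=-s^k/\sigma_k-y^k-\sigma_k(1+x^k)=-(d+O(1))\sigma_k^3.$$

For large $d$, these values increase to zero.

Let $h'$ rise linearly from $\gamma_k$ to $\gamma_{k+1}$ on $[x^k,x^k+\sigma_k^4]$ for each $k$. Extend it continuously by constants on the remaining intervals. Then $h$ is convex. On an interval of length $t$, the derivative increases by at most

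$$O(d)\sum_k\min\{\sigma_k^3,t/\sigma_k\}=O(d)\,t^{3/4},$$

so $h'$ is $3/4$-Hölder.

The first trial has $s=\bar\sigma_k(d+O(1))\sigma_k^3$ and $B_h(x^k+s,x^k)\ge(\gamma_{k+1}-\gamma_k)(s-\sigma_k^4)$. Thus, for large $d$,

$$\frac{2\bar\sigma_kB_h(x^k+s,x^k)}{s^2}\ge2(1-\theta^3)-O(1/d)>1,$$

and this trial is rejected. For the second trial $\sigma_k$, the left side of (4) is $O(d\sigma_k^2)(s^k)^2$. It is accepted if $\sigma_0$ is small. So the algorithm generates the prescribed run, which stays near $0$, whereas the solution is $-1$. ∎

### B.8 Proof of Theorem 5.3

Continuity of $\nabla h$ gives $\omega_{\mathcal K}(t)\to0$ as $t\to0$. Along a vanishing sequence, (B.6) gives first $s/\tau\to0$ and then, since $\delta'>0$, $v^k\to0$. By (B.1) and $p^k\in\partial f^*(y^k)$, every cluster point of the corresponding $(x^k,y^k)$ is a saddle point.

In case (a), this means that $v^k=0$ and that $(x^k,y^k)$ is a saddle point. Then $s=0$, which is accepted. So every line search terminates.

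If $\sigma_k\not\to0$, apply Lemma 4.3(ii). Otherwise there are infinitely many rejections, which yield a vanishing sequence of type (b), and Lemma 4.3(i) applies. ∎
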